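\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{algo}{Algorithm}
\newtheorem{exam}{Example}
\def\proof{\par\smallskip\noindent{Proof.} }
\def\endproof{\hfill$\Box$\smallskip}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gsym}{g^{\rm s}_{u,v}}
\newcommand{\gtil}{g^{\rm t}_{u,v}}

\begin{document}

\title{Double Well Potential Function and Its Recovery\\ from the Volumes of Its Sublevel Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a double well potential function on $\RR^n$ is determined, among all such functions and up to an orthogonal change of variables, by the volumes of its sublevel sets. It is proven that the answer is yes for every $n\ne4$, with no genericity assumption. For $n=4$ the exceptions form, up to an additive constant, an explicit two-parameter family of pairs. In each pair, one function has two wells and the other has only one. For the trust-region subproblem, exceptions occur exactly when $n=2$ or $3$, and we list them all. We also show that the spectrum of a single Schr\"odinger operator determines a double well potential in every dimension, including four.
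\end{abstract}

{\bf Keywords}: Double well potential, Density of states, Secular function, Trust-region subproblem, Inverse spectral problem.

\section{Introduction}

The double well potential problem of \cite{I,II} is to minimize
\begin{equation}\label{Pi}
\Pi(x)=\frac12\left(\frac12\|Bx-c\|^2-d\right)^2+\frac12x^TAx-f^Tx,\qquad x\in\RR^n,
\end{equation}
where $A$ is symmetric and $B\neq0$. When $B^TB$ is positive definite, an affine change of variables turns $\Pi$ into
\begin{equation}\label{g}
g(w)=\frac18\|w\|^4+\frac12w^TDw-\psi^Tw+\gamma,
\end{equation}
with $D={\rm Diag}(\alpha_1,\ldots,\alpha_n)$ and $\alpha_1\le\ldots\le\alpha_n$. This is the normal form of \cite{II} with the square expanded. Xia, Sheu, Fang and Xing \cite{II} located all local minimizers and maximizers of $g$ through a secular function of one variable. Their analysis extends that of Mart\'{\i}nez \cite{Mar} for the trust-region subproblem; see \cite{WSX} for later work on the critical values.

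One motivation in \cite{II} is the energy landscape of a chemical reaction. Classical equilibrium thermodynamics sees such a landscape only through
\[
V_g(E)={\rm vol}\{w: g(w)\le E\}\qquad\hbox{or}\qquad Z_g(\beta)=\int_{\RR^n}e^{-\beta g(w)}dw,\quad\beta>0.
\]
The volume function $V_g$ and the partition function $Z_g$ determine each other by the Laplace transform. Do they determine $g$? Do they at least tell how many wells it has?

For unrestricted potentials they do not, since $V_g$ is unchanged by rearrangement; see \cite{Gom} for a recent discussion. For the family (\ref{g}), we show that $V_g$ is equivalent to a branch of an algebraic curve built from the secular function. This leads to our main result, Theorem \ref{main}: $V_g$ determines $g$ unless $n=4$. In $\RR^4$, on the other hand, the functions
\begin{equation}\label{pair}
\begin{array}{l}
\frac18\|w\|^4+3\sqrt3\,(w_4^2-w_1^2)+6,\\[4pt]
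\frac18\|w\|^4-3w_1^2-w_2^2-w_3^2+5w_4^2-8w_1
\end{array}
\end{equation}
have sublevel sets of equal volume at every level. The first has two global minimizers, while the second has a single local minimizer. We find all such pairs.

The closest earlier results that we know recover a potential from the spectra of a Schr\"odinger operator as Planck's constant tends to zero. They treat one-dimensional potentials, including double wells \cite{CdV,GW}, and increasing radial potentials \cite{DHV}. They also treat analytic potentials with a unique global minimizer, under symmetry and nonresonance or genericity assumptions \cite{GU,Hez,Wei}. Those classes are infinite-dimensional, whereas we compare only functions of the form (\ref{g}). In return, we allow every dimension and all degenerate data. Moreover, Theorem \ref{main} uses only $V_g$, which is the leading semiclassical invariant, and our spectral result, Theorem \ref{spec}, uses only one value of Planck's constant.

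The volume function is characterized in Section 2, and the functions sharing it are classified in Section 3. Section 4 treats the trust-region subproblem and Section 5 the spectrum. An algorithm and examples are given in Section 6, and Section 7 concludes.

Two functions are called \emph{congruent} if they differ by an orthogonal change of variables, and \emph{equimeasurable} if they have the same volume function. A tilde marks the objects attached to a second function $\tilde g$. The unit sphere of $\RR^n$ is denoted by $S$.

\section{Characterization of the volume function}

For the function (\ref{g}), define
\begin{equation}\label{PRQ}
P(\sigma)=\prod_{i=1}^n(\sigma+\alpha_i),\qquad
R(\sigma)=\sigma^2-2\gamma+\sum_{i=1}^n\frac{\psi_i^2}{\sigma+\alpha_i},\qquad Q=P\,R'^2 .
\end{equation}
Here $-R/2$ is the canonical dual function of \cite{I}, and $-R'(t/2)$ is the secular function $h(t)$ of \cite{II}. Every finite pole $p$ of $R$ is simple and is a root of $P$. Its residue $\rho_p$ is \emph{positive}, being the squared length of the projection of $\psi$ on $\ker(pI+D)$. Consequently, $g$ and $\tilde g$ are congruent if and only if $P=\tilde P$ and $R=\tilde R$.

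Near infinity, the equation $R(\sigma)=s^2$ has a unique holomorphic solution $\sigma(s)=s+O(1/s)$. Put
\begin{equation}\label{F}
F(s)=s^{n/2}P(\sigma(s))^{-1/2}\sigma'(s)=\sum_{k\ge0}F_ks^{-k},\qquad F_0=1.
\end{equation}
The next lemma identifies the $F_k$ with the high temperature coefficients of $Z_g$. Its first step is the Hubbard--Stratonovich transformation \cite{Hub}.

\begin{lem}\label{series}
For every $\beta>0$,
\begin{equation}\label{Z}
Z_g(\beta)=\pi^{(n+1)/2}\sum_{k\ge0}\frac{F_k}{\Gamma(\frac n4+\frac{k+1}2)}\left(\frac\beta2\right)^{k/2-n/4}.
\end{equation}
\end{lem}
\proof Let $L$ be the upward line with a large real part $\sigma_0>0$. For real $r$,
\begin{equation}\label{HS}
\frac1i\int_Le^{\beta(\sigma^2/2-\sigma r)}d\sigma=\sqrt{2\pi/\beta}\;e^{-\beta r^2/2}.
\end{equation}
Take $r=\frac12\|w\|^2$. Since $\sigma_0I+D$ is positive definite, Fubini's theorem lets us do the Gaussian integral in $w$ first. This gives
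\[
\left(\frac{\beta}{2\pi}\right)^{\frac{n-1}2}Z_g(\beta)=\frac1i\int_Le^{\beta R(\sigma)/2}P(\sigma)^{-1/2}d\sigma
=\frac1i\int_Le^{\beta s^2/2}s^{-n/2}F(s)\,ds .
\]
In the last step we substituted $\sigma=\sigma(s)$ and moved the new contour back to $L$. This is allowed because the contour lies in the strip $|{\rm Re}\,s-\sigma_0|\le1$, where the integrand is holomorphic and has Gaussian decay.

The series (\ref{F}) converges uniformly on $L$. For $m>0$, inserting $s^{-m}=\Gamma(m)^{-1}\int_0^\infty r^{m-1}e^{-sr}dr$ and using (\ref{HS}) and the duplication formula, we get
\[
\frac1i\int_Le^{\beta s^2/2}s^{-m}ds=\frac{\pi(\beta/2)^{(m-1)/2}}{\Gamma(\frac{m+1}2)}.
\]
Termwise integration yields (\ref{Z}).
\endproof

\begin{thm}\label{curve}
Two functions of the form (\ref{g}) are equimeasurable if and only if $Q(\sigma(s))=\tilde Q(\tilde\sigma(s))$ for all large $s$.
\end{thm}
\proof By Lemma \ref{series}, $Z_g$ and the pair $(n,F)$ determine each other. Since $R'(\sigma(s))\sigma'(s)=2s$, we have $Q(\sigma(s))=4s^{n+2}/F(s)^2$. As $F_0=1$, this function and $(n,F)$ also determine each other.
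\endproof

\section{Characterization of equimeasurable double well functions}

Theorem \ref{curve} gives the branch at infinity of the curve $\sigma\mapsto(R,Q)$, but not its parametrization. To recover the latter we use L\"uroth's theorem: every field $K$ with $\CC\subsetneq K\subset\CC(\sigma)$ is generated over $\CC$ by one element. Arguments through a common composition factor are familiar from the polynomial moment problem \cite{PM}. Here the positivity of the residues leaves very few possible factors.

\begin{lem}\label{luroth}
If $g$ and $\tilde g$ are equimeasurable but not congruent, then there is a polynomial $C$ such that both satisfy
\begin{equation}\label{ode}
P\,R'^2=C(R).
\end{equation}
\end{lem}
\proof Regard $\sigma$, $\tilde\sigma$, $R=\tilde R=s^2$ and $Q=\tilde Q$ as meromorphic germs at $s=\infty$. The field $K=\CC(R,Q)$ lies in both $\CC(\sigma)$ and $\CC(\tilde\sigma)$. Write $K=\CC(\zeta)$. After a M\"obius transformation, $\zeta$ has a pole at $s=\infty$, of order $e$ say. We have $R=R_0(\zeta)$ for a rational function $R_0$, whose pole at infinity has order $2/e$. Thus $e=1$ or $2$.

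Suppose that $e=1$. A finite pole of $\zeta$, as a rational function of $\sigma$, would be a multiple pole of $R$. Hence $\zeta$ is affine in $\sigma$, and likewise in $\tilde\sigma$. Since $\sigma-\tilde\sigma=O(1/s)$, it follows that $\sigma=\tilde\sigma$. Then $R=\tilde R$ and $Q=\tilde Q$ as rational functions. Hence $P=\tilde P$, and the two functions are congruent, a contradiction.

Therefore $e=2$. Suppose that $R_0$ has a finite pole $\zeta_0$, with principal part $R_1$. The rational function $R_1(\zeta(\sigma))$ is $O(\sigma^{-2})$ at infinity, so its residues add up to zero. But its poles are the solutions of $\zeta(\sigma)=\zeta_0$, and there it has the same residues as $R$, which are positive. This contradiction shows that $R_0$ is affine. Thus $K=\CC(R)$ and $Q=C(R)$ with $C$ rational. Since $Q$ is finite wherever $R$ is finite, $C$ is a polynomial.
\endproof

To describe the solutions of (\ref{ode}), let $u\ge v>0$ and define $a>b\ge0$ and $\gamma_0$ by
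\begin{equation}\label{ab}
a^2=\frac{u(u+2v)^3}4,\qquad b^2=\frac{(u+v)(u-v)^3}4,\qquad\gamma_0=\frac{v^2(2u^2+2uv-v^2)}8 .
\end{equation}
With $t=v/u$, we have
\begin{equation}\label{ratio}
\frac{b^2}{a^2}=\frac{(1-t^2)(1-t)^2}{(1+2t)^3},
\end{equation}
which decreases strictly from $1$ to $0$ on $[0,1]$. So $(u,v)\mapsto(a,b)$ is a bijection from $\{u\ge v>0\}$ onto $\{a>b\ge0\}$. On $\RR^4$, define a \emph{symmetric} and a \emph{tilted} function by
\begin{align*}
\gsym(w)&=\frac18\|w\|^4+\frac a2(w_4^2-w_1^2)+\frac b2(w_3^2-w_2^2)+\gamma_0,\\
\gtil(w)&=\frac18\|w\|^4-\frac{u^2+uv+v^2}4\|w\|^2\\
&\qquad+\frac{v^2w_2^2+u^2w_3^2+(u+v)^2w_4^2}2-\frac{uv(u+v)}2w_1 .
\end{align*}

\begin{lem}\label{solve}
A function (\ref{g}) satisfies (\ref{ode}) for some polynomial $C$ if and only if one of the following holds.
\begin{itemize}
\item[(i)] $n$ is even, $\psi=0$ and $P(\sigma)=\prod_{j=1}^{n/2}(\sigma^2-a_j^2)$ with real $a_j$. In this case
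\[
C(X)=4(X+2\gamma)\prod_{j=1}^{n/2}(X+2\gamma-a_j^2).
\]
\item[(ii)] $n=4$ and $g$ is congruent to $\gtil+\gamma$ for some $u\ge v>0$. In this case $C$ is the polynomial that (i) assigns to $\gsym+\gamma$.
\end{itemize}
\end{lem}
\proof Adding a constant to $g$ only translates the argument of $C$, so let $\gamma=0$. If (\ref{ode}) holds, then $Q\sim4\sigma^{n+2}$ shows that $n$ is even and that $C$ has leading term $4X^{n/2+1}$. When $\psi=0$, the equation reads $4\sigma^2P(\sigma)=C(\sigma^2)$, which is equivalent to (i).

Assume (\ref{ode}) with $\psi\ne0$. Let $p$ be a finite pole of $R$, and let $\mu\ge1$ be its multiplicity as a root of $P$. Comparing the orders of the poles at $p$ gives
\begin{equation}\label{count}
4-\mu=\frac n2+1 .
\end{equation}
Hence $(n,\mu)=(2,2)$ or $(4,1)$. In the first case $P=(\sigma-p)^2$, and the leading coefficients at $p$ give $\rho_p^2=4\rho_p^2$, which is impossible. So $n=4$ and $\mu=1$.

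Write $P=\sigma^4+P_1\sigma^3+P_2\sigma^2+P_3\sigma+P_4$ and $C=4X^3+c_2X^2+\ldots$, and let $\rho=\|\psi\|^2$. Since $R=\sigma^2+\rho/\sigma+O(\sigma^{-2})$ at infinity, the coefficients of $\sigma^5,\sigma^4,\sigma^3$ in (\ref{ode}) give
\[
P_1=0,\qquad c_2=4P_2,\qquad P_3=4\rho .
\]
Near a pole $p$, with $z=\sigma-p$, we have
\[
R=\frac{\rho_p}z+p^2+\Sigma_p+O(z),\qquad \Sigma_p=\sum_{p'\ne p}\frac{\rho_{p'}}{p-p'},
\]
where $p'$ runs over the other finite poles. The coefficients of $z^{-3}$ and $z^{-2}$ in (\ref{ode}) give $P'(p)=4\rho_p$ and $\frac12P''(p)=12(p^2+\Sigma_p)+c_2$. That is,
\begin{equation}\label{local}
4p^3+2P_2p+4\rho=4\rho_p,\qquad P_2=-2p^2-4\Sigma_p .
\end{equation}
Eliminating $P_2$, we obtain
\[
\sum_{p'\ne p}\rho_{p'}\frac{p^2-p'^2}{(p-p')^2}=0 .
\]
Choose $p$ with $|p|$ maximal. Then all terms are nonnegative, so the only possible other pole is $-p$. If it were present, (\ref{local}) would give $\Sigma_p=\Sigma_{-p}$, whereas these numbers have opposite signs. Hence $p$ is the only finite pole. Using $P(p)=0$, we arrive at
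\begin{equation}\label{sol}
R=\sigma^2+\frac\rho{\sigma-p},\qquad P=(\sigma^2-p^2)^2+4\rho(\sigma-p).
\end{equation}

Let $x_1,x_2,x_3$ be the complex roots of $x^3-2px-2\sqrt\rho$, and put $\sigma_j=x_j^2/2$. Multiplying this cubic by $\prod_j(x+x_j)$ and setting $x^2=2\sigma$ gives
\begin{equation}\label{cubic}
\prod_{j=1}^3(\sigma-\sigma_j)=\sigma(\sigma-p)^2-\frac\rho2 .
\end{equation}
Replacing $\sigma$ by $(p-\sigma)/2$ in (\ref{cubic}) shows that the polynomial in (\ref{sol}) is
\[
P=(\sigma-p)\prod_{j=1}^3(\sigma-p+x_j^2).
\]
Since $P$ has real roots, the $\sigma_j$ are real. They are positive by (\ref{cubic}), so the $x_j$ are real. The $x_j$ have zero sum and positive product, so they are $u+v,-u,-v$ for some $u\ge v>0$. Then $p=\frac12(u^2+uv+v^2)$ and $\sqrt\rho=\frac12uv(u+v)$, and $g$ is congruent to $\gtil$.

Conversely, every $\gtil$ has the data (\ref{sol}) with these values of $p$ and $\rho$. By (\ref{cubic}),
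\[
R'=\frac{2\prod_j(\sigma-\sigma_j)}{(\sigma-p)^2},\qquad
R-R(\sigma_j)=\frac{(\sigma-\sigma_j)^2(\sigma-p+x_j^2)}{\sigma-p}.
\]
The second identity holds because its numerator must be a monic cubic with the double root $\sigma_j$ and with root sum $p$. Multiplying, we get
\begin{equation}\label{jacobi}
P\,R'^2=4\prod_{j=1}^3\bigl(R-R(\sigma_j)\bigr).
\end{equation}
Finally, $R(\sigma_j)=\frac34x_j^4-px_j^2$. For $x_j=-v,-u,u+v$ these values are $-2\gamma_0$, $b^2-2\gamma_0$ and $a^2-2\gamma_0$. They are the roots that (i) assigns to $\gsym$.
\endproof

Identity (\ref{jacobi}) is a form of the classical cubic transformation of elliptic integrals \cite{Jac}, and case (i) with $n=4$ is a quadratic one. The main result follows.

\begin{thm}\label{main}
Two functions of the form (\ref{g}) are equimeasurable if and only if either
\begin{itemize}
\item[(i)] they are congruent; or
\item[(ii)] $n=4$ and, for some $u\ge v>0$ and $\gamma\in\RR$, one is congruent to $\gsym+\gamma$ and the other to $\gtil+\gamma$.
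\end{itemize}
\end{thm}
\proof The functions in (ii) have the same $C$, hence the same $Q(\sigma(s))=C(s^2)$. They are equimeasurable by Theorem \ref{curve}.

Conversely, let $g$ and $\tilde g$ be equimeasurable and not congruent. By Lemma \ref{luroth}, both occur in Lemma \ref{solve} with the same $C$. In case (i) of that lemma, $C$ determines the function up to congruence: its smallest root is $-2\gamma$, and the others give the $a_j^2$. In case (ii), $C$ determines $a$, $b$ and $\gamma+\gamma_0$, and therefore $u$, $v$ and $\gamma$. So one function belongs to each case, and they form a pair as stated.
\endproof

Whenever the volume function fails to determine $g$, it also fails to determine the number of wells.

\begin{cor}\label{wells}
The function $\gsym$ has exactly two local minimizers, both global. The function $\gtil$ has exactly one local minimizer.
\end{cor}
\proof Both functions have $\alpha_1<\alpha_2$. In that situation, Lemma 2 of \cite{II} states that a local minimizer satisfies $\frac12\|w\|^2+\alpha_2>0$. The equation $(\frac12\|w\|^2I+D)w=\psi$ then forces $w_2=w_3=w_4=0$.

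For $\gsym$ this leaves $w_1=\pm\sqrt{2a}$, and both points are global minimizers by symmetry. For $\gtil$ it leaves $w_1\in\{u+v,-u,-v\}$. The last two values are excluded because $v^2\le u^2\le u^2+uv-v^2=-2\alpha_2$.
\endproof

The result extends to the original form (\ref{Pi}), even when $B^TB$ is singular.

\begin{cor}
Let $\Pi$ and $\tilde\Pi$ be equimeasurable functions of the form (\ref{Pi}) on $\RR^n$, both tending to $+\infty$ at infinity. If ${\rm rank}\,B\ne4$, then they differ by a volume preserving affine change of variables.
\end{cor}
\proof The growth assumption makes $A$ positive definite on $\ker B$. Completing the square in these variables gives an affine bijection $\Lambda$ with $\Pi(\Lambda(w,y))=g(w)+\frac12\|y\|^2$, where $g$ has the form (\ref{g}) on $\RR^r$ and $r={\rm rank}\,B$. Thus
\[
Z_\Pi(\beta)=|\det\Lambda|\,(2\pi/\beta)^{(n-r)/2}Z_g(\beta).
\]
By (\ref{Z}), the leading term as $\beta\to0$ determines $r$ and $|\det\Lambda|$. Hence $Z_\Pi$ determines $Z_g$, and Theorem \ref{main} applies.
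\endproof

\section{Characterization of equimeasurable trust-region subproblems}

Let $n\ge2$ and consider $q(w)=\frac12w^TDw-\psi^Tw$ on $S$, with surface measure in place of volume. An additive constant can now be absorbed in $D$. For $u,v>0$ and $\gamma\in\RR$, consider the replacements
\begin{equation}\label{rep2}
\gamma-uw_1\ \longrightarrow\ \gamma+u(w_1^2-w_2^2)
\end{equation}
when $n=2$, and
\begin{equation}\label{rep3}
\gamma\pm\left(\frac{u^2w_2^2+v^2w_3^2}2-uvw_1\right)\ \longrightarrow\
\gamma\pm\left(\frac{u^2+v^2}2w_1^2+uv(w_2^2-w_3^2)\right)
\end{equation}
when $n=3$. The first is the doubling of an angle. The second corresponds to Landen's transformation of elliptic integrals.

\begin{thm}\label{trs}
Two quadratic functions on $S$ are equimeasurable if and only if they become congruent after each one that is congruent to a left side of (\ref{rep2}) or (\ref{rep3}) is replaced by the corresponding right side. In particular, for $n\ge4$, equimeasurable quadratic functions on $S$ are congruent.
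\end{thm}
\proof Keep $P$ and $Q=PR'^2$, but now let
\[
R(\sigma)=\sigma+\sum_{i=1}^n\frac{\psi_i^2}{\sigma+\alpha_i}.
\]
Define $\sigma(s)=s+O(1/s)$ by $R(\sigma(s))=s$, and define $F$ by (\ref{F}). We use the contour representation of \cite{BK,KW}. By polar coordinates, the Laplace transform of $t\mapsto\frac12t^{n/2-1}\int_Se^{-\beta q(\sqrt t\,\omega)}d\omega$ at the point $\beta\sigma/2$ equals $(2\pi/\beta)^{n/2}P^{-1/2}e^{\beta(R-\sigma)/2}$. Invert it at $t=1$. By Jordan's lemma, the contour can be bent into a large circular arc and two rays of arguments $\pm3\pi/4$. Substituting $s=R(\sigma)$ and applying Hankel's formula termwise, we obtain
\[
\int_Se^{-\beta q}d\omega=2\pi^{n/2}\sum_{k\ge0}\frac{F_k\,(\beta/2)^k}{\Gamma(\frac n2+k)} .
\]
So two functions are equimeasurable exactly when they have the same germ $Q(\sigma(s))=s^n/F(s)^2$. When $\psi=0$, this germ is $P(s)$.

With $p=-2\gamma$ and $z=\sigma-p$, the left side of (\ref{rep2}) has
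\[
P=z^2,\qquad R=p+z+u^2/z,\qquad Q=(R-p)^2-4u^2 .
\]
The left side of (\ref{rep3}) has $P=z(z\pm u^2)(z\pm v^2)$ and $R=p+z+u^2v^2/z$, so that
\[
Q=\bigl(R-p\pm(u^2+v^2)\bigr)\bigl((R-p)^2-4u^2v^2\bigr).
\]
In both cases $Q$ is the polynomial $P$ of the right side, evaluated at $R$. Hence the replacements preserve the volume function.

Write $\CC(s,Q)=\CC(\zeta)$. Since this field contains $s$, we can normalize $\zeta=s+O(1)$. Let $R=R_0(\zeta)$. If $\zeta$ is affine in both $\sigma$ and $\tilde\sigma$, the two functions are congruent, as in Lemma \ref{luroth}. The right sides have $\psi=0$, so they are not congruent to left sides. It therefore suffices to show that $q$ is congruent to a left side whenever $\zeta(\sigma)$ has a finite pole $p$.

Such a $p$ is a pole of $R$, so it is a simple pole of $\zeta$, with residue $\rho_p$. Since $Q\sim\zeta^n$ as $\zeta\to\infty$, the multiplicity $\mu$ of $p$ in $P$ satisfies $4-\mu=n$. If $n=2$, then $D=-pI$ and we are in case (\ref{rep2}). Otherwise $n=3$ and $\mu=1$.

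Suppose that $R_0$ has a finite pole $\zeta_0$. If $\zeta$ has $l\ge1$ finite poles, then $\zeta(\sigma)=\zeta_0$ has $l+1$ solutions. They are further poles of $R$, and they are distinct because these poles are simple. So $2l+1\le3$, and $\zeta=\sigma+{\rm const}+\rho_p/(\sigma-p)$. The two solutions $p_1,p_2$ are real and satisfy $(p_1-p)(p_2-p)=\rho_p$. Hence
\[
\zeta'(p_1)\zeta'(p_2)=-(p_1-p_2)^2/\rho_p<0 .
\]
This contradicts $\zeta'(p_2)/\zeta'(p_1)=\rho_{p_1}/\rho_{p_2}>0$.

Thus $R_0$ is affine and, as before, $PR'^2=C(R)$ with $C=X^3+c_2X^2+\ldots$. Expansion at infinity gives $P=\sigma^3+c_2\sigma^2+\ldots$. Expansion at any finite pole $p$ gives $P'(p)=\rho_p$ and $\frac12P''(p)=3(p+\Sigma_p)+c_2$, so $\Sigma_p=0$. Taking the largest pole shows that there is only one. Since $P'(p)=\rho_p>0$, we can write $P=z(z\pm u^2)(z\pm v^2)$ with $\rho_p=u^2v^2$. This is case (\ref{rep3}).
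\endproof

\section{Characterization of isospectral double well functions}

We return to (\ref{g}) and (\ref{PRQ}). The operator $H_g=-\frac12\Delta+g$ on $L^2(\RR^n)$ has discrete spectrum. Any other positive coefficient of $-\Delta$ reduces to this one by scaling. We call $g$ and $\tilde g$ \emph{isospectral} if $H_g$ and $H_{\tilde g}$ have the same eigenvalues with the same multiplicities. We first show that it is enough to recover $D$.

\begin{lem}\label{heat}
Isospectral functions have the same $n$. If they also have the same $D$, they are congruent.
\end{lem}
\proof Let $Y$ be a standard Brownian bridge in $\RR^n$ on $[0,1]$, minus its time average. Allowing $D$ to be any symmetric matrix, put
\[
G(D,\psi,\gamma,\eta)=\int_{\RR^n}\mathbb E\exp\left(-\int_0^1g(x+\eta Y(t))\,dt\right)dx .
\]
The Feynman--Kac formula \cite{Sim}, after a translation and the scaling $w=x/\eps$, reads
\[
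{\rm Tr}\,e^{-\eps^4H_g}=(2\pi)^{-n/2}\eps^{-3n}\,G(\eps^2D,\eps^3\psi,\eps^4\gamma,\eps^3).
\]
Locally uniformly in the data we have $g(w)\ge\|w\|^2-{\rm const}$. Also $\int_0^1\|x+\eta Y\|^2dt\ge\|x\|^2$, and $\sup\|Y\|$ has moments of all orders. So $G$ is positive and smooth. The spectrum therefore determines $n$ and the Taylor series in $\eps$ of the last factor.

Write $R=\sigma^2+\sum_{k\ge2}r_k\sigma^{2-k}$, so that $r_2=-2\gamma$ and $r_k=\psi^T(-D)^{k-3}\psi$ for $k\ge3$. The scaling multiplies $r_k$ by $\eps^{2k}$. The orthogonally invariant polynomials in $(D,\psi)$ are generated by the ${\rm tr}\,D^j$ and the $\psi^TD^j\psi$ \cite{Pro}. Since $G$ is invariant, its Taylor polynomials are polynomials in $\eta$, the ${\rm tr}\,D^j$ and the $r_j$.

Suppose that $D=\tilde D$ and that $k$ is the first index with $r_k\ne\tilde r_k$. In the coefficient of $\eps^{2k}$, the terms containing $\eta$ involve no $r_j$ with $j\ge k$, so they agree for $g$ and $\tilde g$. The remaining terms form the coefficient of $\eps^{2k}$ in $\eps^nZ_g(\eps^4)$. Lemma \ref{series} then gives $F_k=\tilde F_k$. On the other hand,
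\[
\sigma-\tilde\sigma=-\frac{r_k-\tilde r_k}2s^{1-k}+O(s^{-k}),\qquad
s^{-n/2}(F-\tilde F)=\frac d{ds}\int_{\tilde\sigma(s)}^{\sigma(s)}P^{-1/2},
\]
so $F_k-\tilde F_k=\frac12(k-1+\frac n2)(r_k-\tilde r_k)\ne0$. This contradiction proves $R=\tilde R$.
\endproof

The matrix $D$ will be read off from the radial oscillations of the quartic term. Let $\phi^t$ be the Hamiltonian flow of
\[
p_0(x,\xi)=\frac12\|\xi\|^2+\frac18\|x\|^4-\frac12 .
\]
Let $y$ solve $\ddot y=-y^3/2$ with $y(0)=\sqrt2$ and $\dot y(0)=0$, and let $t_0$ be its least period. Then $y(t+t_0/2)=-y(t)$. The radial orbits in $\{p_0=0\}$ fill the compact connected $n$-dimensional manifold
\[
M=\{(y(t)\omega,\dot y(t)\omega):\ \omega\in S,\ t\in\RR\}.
\]

\begin{lem}\label{orbit}
The fixed point set of $\phi^{t_0}$ in $\{p_0=0\}$ is $M$. Moreover, let $z\in M$ and let $\dot z$ be the Hamiltonian vector at $z$. Then the solutions $(\delta t,\delta z)$ of
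\begin{equation}\label{lin}
dp_0(\delta z)=0,\qquad(d\phi^{t_0}-I)\delta z+\dot z\,\delta t=0
\end{equation}
form a space of dimension $n$.
\end{lem}
\proof On an orbit in $\{p_0=0\}$, put $\theta=\frac12\|x\|^2$. Then $\ddot x=-\theta x$ and $\dot\theta^2=2\theta(1-\theta^2)-J^2$, where $J$ is the angular momentum. The roots $\theta_1\ge\theta_2\ge0>\theta_3$ of this cubic have zero sum and satisfy $(\theta_1+\theta_2)^2=1+\ell$, where $\ell=\theta_1\theta_2\in[0,\frac13]$. Radial orbits have $\ell=0$ and circular ones have $\ell=\frac13$. For $\ell<\frac13$, the substitution $r=(\theta_2-\theta_3)(\theta_1-\theta)/(\theta-\theta_2)$ gives the least period of $\theta$ as
\[
\tau(\ell)=\sqrt2\int_0^\infty\frac{dr}{\sqrt{r\,(r^2+3\sqrt{1+\ell}\;r+2+3\ell)}} .
\]
We have $t_0=2\tau(0)$. For $0<\ell<\frac13$, comparing the integrands gives $\sqrt{2/3}\,\tau(0)\le\tau(\ell)<\tau(0)$. Hence $2<t_0/\tau(\ell)\le\sqrt6<3$, and $t_0$ is not a period of the orbit. A circular orbit has least period $2\pi\,3^{1/4}$, while $r^2+3r+2\ge(r+\sqrt2)^2$ gives $t_0\le2\pi\,2^{1/4}$. This proves the first assertion.

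Along $x=y(t)\omega$, system (\ref{lin}) splits into a part parallel to $\omega$ and $n-1$ orthogonal parts. In the parallel part, $dp_0(\delta z)=0$ makes $\delta z$ a multiple of $\dot z$, and then $\delta t=0$. Each orthogonal part asks for the $t_0$-periodic solutions of $\ddot U=-\theta U$, where $\theta=y^2/2$. One such solution is $y$. It remains to show that not all solutions are $t_0$-periodic.

Suppose they are. The monodromy matrix over the period $t_0/2$ of $\theta$ then has square $I$, determinant $1$ and an eigenvalue $-1$, so it equals $-I$. The odd solution $U$ with $\dot U(0)=1$ therefore satisfies $U(t_0/2-t)=U(t)$, and $\dot U(t_0/4)=0$. Since $y>0$ on $[0,t_0/4)$, Sturm's separation theorem gives $U>0$ on $(0,t_0/4]$. Put $\bar y(t)=y(t_0/4-t)$ and $\bar\theta=\bar y^2/2$. Then $\bar y$ also vanishes at $0$ and has zero derivative at $t_0/4$. Integration by parts gives
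\[
\int_0^{t_0/4}(\bar\theta-\theta)\,U\bar y\,dt=0 .
\]
However, $U$ and $\bar y$ are strictly concave on this interval, hence strictly increasing. The factor $\bar\theta-\theta$ is strictly increasing and odd about $t_0/8$. So the integral is positive, a contradiction.
\endproof

The next proof applies stationary phase twice. The first application reduces a trace to an integral over $M$, and the second treats the term that breaks the rotational symmetry. This scheme is taken from the trace formulas for broken symmetry in \cite{Cre,DGW}.

\begin{lem}\label{wave}
Isospectral functions have the same $D$.
\end{lem}
\proof Let $W$ range over a small neighborhood of $0$ in the space of real polynomials of degree at most two. Put $p_W=p_0+W(x)$ and
\[
\mathcal H=-\frac{\hbar^2}2\Delta+\frac18\|x\|^4+W(x)-\frac12 .
\]
Fix a real $\chi\in C_c^\infty(\RR)$ equal to $1$ near $0$. We use the standard short time parametrix (\cite[Chapter 10]{DS}, \cite{Rob}). For small $|t|$, and up to $O(\hbar^\infty)$ in trace norm, $\chi(\mathcal H)e^{-it\mathcal H/\hbar}$ has the kernel
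\[
(2\pi\hbar)^{-n}\int e^{i(\varphi(t,x,\xi)-\xi^Tx')/\hbar}\,\mathcal A(t,x,\xi;\hbar)\,d\xi .
\]
Here $\partial_t\varphi+p_W(x,\nabla_x\varphi)=0$ and $\varphi|_{t=0}=x^T\xi$, so that $\varphi$ generates the flow of $p_W$. The amplitude $\mathcal A\sim\sum\hbar^j\mathcal A_j$ is supported in a fixed compact set, and $\mathcal A_0$ is a positive function times $\chi(p_W(x,\nabla_x\varphi))$. The functions $\varphi$ and $\mathcal A_j$ are obtained by solving ordinary differential equations, so they are smooth in $W$. The remainders are uniform in $W$, since the symbol estimates for $p_W$ are.

Let $\chi_1\in C_c^\infty(\RR)$ equal $1$ near $t_0$ and be supported close to $t_0$. For a large fixed integer $m$, set
\[
\mathcal I=\int\chi_1(t)\,{\rm Tr}\bigl(\chi(\mathcal H)^me^{-it\mathcal H/\hbar}\bigr)\,dt .
\]
Compose $m$ copies of the parametrix at time $t/m$. Up to $O(\hbar^\infty)$, this writes $\mathcal I$ as $(2\pi\hbar)^{-mn}$ times a compactly supported oscillatory integral in $2mn+1$ variables, with phase
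\[
\Phi_W=\sum_{j\in\mathbb Z/m}\bigl(\varphi(t/m,x_{j+1},\xi_j)-x_j^T\xi_j\bigr).
\]
The critical point equations say that the flow for time $t/m$ takes each $(x_j,\xi_j)$ to the next, and that $p_W=0$ at these points. For $W=0$ and $t=t_0$, their linearization reduces to (\ref{lin}). By Lemma \ref{orbit}, the critical points of $\Phi_0$ with $t=t_0$ form a copy of $M$, along which the normal Hessian is nondegenerate. This copy is therefore isolated in the critical set. By compactness, there are no other critical points if the support of $\chi_1$ is small enough.

Stationary phase with parameters \cite[Section 7.7]{Hor}, applied in the directions normal to $M$, gives
\begin{equation}\label{first}
\mathcal I\sim\hbar^{(1-n)/2}\sum_{j\ge0}\hbar^j\int_Me^{i\Psi(z,W)/\hbar}\,\mathcal B_j(z,W)\,dz
\end{equation}
uniformly for small $W$, with smooth $\Psi$ and $\mathcal B_j$. The normal Hessian has constant signature on $M$, so $\mathcal B_0(z,0)$ is a nonzero constant times a positive function. The first variation in $W$ of the critical value $\Psi$ equals that of $\Phi_W$. Differentiating the Hamilton--Jacobi equation in $W$, we find for $z$ on the orbit $y(t)\omega$ that
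\[
\Psi(z,W)=\Psi_0-\int_0^{t_0}W(y(t)\omega)\,dt+O(\|W\|^2),
\]
where $\Psi_0$ is a constant.

Now take $\hbar=\eps^3$ and $W=\frac12\eps^2x^TDx-\eps^3\psi^Tx+\eps^4\gamma$. Then $\mathcal H$ is unitarily equivalent to $\eps^4H_g-\frac12$, so $\mathcal I$ depends only on $\eps$ and the spectrum of $H_g$. Since $y$ has mean zero,
\[
\frac\Psi\hbar=\frac{\Psi_0}{\eps^3}-\frac\kappa\eps\,\omega^TD\omega+\eps\Psi_1(z,\eps),\qquad\kappa=\frac12\int_0^{t_0}y^2dt>0,
\]
with $\Psi_1$ smooth. Absorb $e^{i\eps\Psi_1}$ in the amplitude of (\ref{first}) and integrate along each orbit. What remains is an integral over $S$ with phase $-\kappa\,\omega^TD\omega/\eps$. Its amplitude has an expansion in powers of $\eps$, whose leading term is a nonzero constant times a positive function.

The critical manifolds of this phase are the unit spheres of the eigenspaces of $D$. For an eigenvalue $\alpha$ of multiplicity $\mu_\alpha$, the codimension is $n-\mu_\alpha$. The normal Hessian is the restriction of $-2\kappa(D-\alpha I)$ to the other eigenspaces, which is constant and nondegenerate. A second application of stationary phase gives
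\[
\eps^{3(n-1)/2}e^{-i\Psi_0/\eps^3}\,\mathcal I\sim\sum_\alpha e^{-i\kappa\alpha/\eps}\,\eps^{(n-\mu_\alpha)/2}\sum_{j\ge0}c_{\alpha,j}\eps^j,\qquad c_{\alpha,0}\ne0,
\]
where $\alpha$ runs over the distinct eigenvalues of $D$. Such an expansion is unique, because a nonzero finite sum of exponentials $e^{-i\kappa\alpha/\eps}$ does not tend to $0$ with $\eps$. Since $\Psi_0$ and $\kappa$ do not depend on $g$, the spectrum determines every $\alpha$ and every $\mu_\alpha$.
\endproof

Lemmas \ref{heat} and \ref{wave} together give the following result. In particular, the spectrum separates the pairs of Theorem \ref{main}.

\begin{thm}\label{spec}
In every dimension, two functions of the form (\ref{g}) are isospectral if and only if they are congruent.
\end{thm}

\section{Computational algorithm}

By Theorem \ref{main}, a function (\ref{g}) is equimeasurable with at most one other congruence class, which we call its partner. It can be found as follows.

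\begin{algo}\label{alg} (finding the partner)
\begin{itemize}
\item[Step 1] If $n\ne4$ or ${\rm tr}\,D\ne0$, stop: there is no partner. Otherwise, go to Step 2 if $\psi=0$ and to Step 3 if $\psi\ne0$.
\item[Step 2] If $D={\rm Diag}(-a,-b,b,a)$ with $a>b\ge0$, solve (\ref{ratio}) for $t\in(0,1]$. Put $u=(4a^2/(1+2t)^3)^{1/4}$ and $v=tu$, and return $\gtil+\gamma-\gamma_0$. Otherwise, there is no partner.
\item[Step 3] Put $v=\sqrt{\alpha_2-\alpha_1}$ and $u=\sqrt{\alpha_3-\alpha_1}$. If $\alpha_4-\alpha_1=(u+v)^2$ and $\psi=\pm\frac12uv(u+v)(1,0,0,0)^T$, return $\gsym+\gamma$. Otherwise, there is no partner.
\end{itemize}
\end{algo}

\begin{exam}
The choice $u=v=2$ gives the pair (\ref{pair}), with
\[
C(X)=4(X+12)^2(X-96).
\]
\end{exam}
Laplace's method provides an independent check. Both functions have the minimum value $-48$. The first attains it at two points, each with Hessian determinant $216^2$. The second attains it only at $(4,0,0,0)$, with Hessian ${\rm Diag}(18,6,6,18)$ and determinant $108^2$. Since $2/216=1/108$, the two partition functions have the same leading term as $\beta\to\infty$.

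\begin{exam}
On the unit sphere of $\RR^3$, the three functions
\[
64w_2^2+100w_3^2,\qquad 32-32w_1+64w_2^2+4w_3^2,\qquad 82+18w_1-81w_2^2-w_3^2
\]
are equimeasurable, and no two of them are congruent.
\end{exam}
They arise from (\ref{rep3}), multiplied by $2$, with $(u,v)=(8,2)$ and the upper sign, and with $(u,v)=(9,1)$ and the lower sign. Each has range $[0,100]$ and mean $164/3$.

\section{Conclusions}

The secular function, used in \cite{II} to locate the local extrema of a double well potential, also governs the volumes of all its sublevel sets. These volumes determine the function except for one family of pairs. The pole count (\ref{count}) and the classical transformations of elliptic integrals explain why that family lives in dimension four. The spectrum of one Schr\"odinger operator removes the ambiguity. Our proof of Lemma \ref{series} depends on the exponent $4$, and we do not know which exceptions occur when $\|w\|^4$ is replaced by another power of the norm.

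\end{document}
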